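# A Sharp Approximability Threshold for Quasi-Convex Chance Constraints with Known Mode and Second Moments

Claude

*Autonomous unpublished manuscript*

**Abstract** Yang and Xu showed that a chance constraint with known mean and covariance is tractable when the constraint function is concave in the decision and quasi-convex in the uncertainty. We determine how much of this result survives when the uncertainty is known to be unimodal. We consider $\alpha$-unimodal distributions with given mode and second moments about the mode, and Lipschitz constraint functions with efficient first-order routines. Every convex combination of decisions that are feasible at probability level $p$ turns out to be feasible at level $p^2$. Up to arbitrarily small tolerances, one can compute in polynomial time a decision that is feasible at level $p^2$ and costs no more than the optimum at level $p$. Our main result is that raising $p^2$ by any constant is NP-hard, even for a single constraint. If the functions are convex in the uncertainty, the same lower bound holds for systems of individual constraints, whereas any fixed number of constraints admits an approximation scheme. Unimodality therefore separates quasi-convex from convex uncertainty. The lower bounds persist when the mean is known to equal the mode.

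**Keywords** Chance constraints · Distributional robustness · Unimodality · Hardness of approximation

## 1 Introduction

A distributionally robust chance constraint (DRCC) on a decision $\mathbf x$ has the form

$$\inf_{\mathbb P\in\mathfrak P}\mathbb P[f(\mathbf x,\boldsymbol\delta)\ge0]\ge p,\tag{1}$$

where $\mathfrak P$ collects the plausible laws of $\boldsymbol\delta\in\mathbb R^d$. Let $(0,\boldsymbol\Sigma)$ denote the laws with mean zero and covariance $\boldsymbol\Sigma$. Yang and Xu [15] studied this choice of $\mathfrak P$ for functions that are concave in $\mathbf x$, and continuous and quasi-convex in $\boldsymbol\delta$. Using an inequality of Marshall and Olkin [8], they proved that (1) holds exactly when $f(\mathbf x,\cdot)\ge0$ on an ellipsoid. The feasible set is therefore convex, and it is tractable given suitable oracles for $f$.

The extremal laws in their argument put an atom on a single unfavorable scenario. A standard way to exclude such laws is to impose *unimodality*; see Popescu [12], and Van Parys *et al.* [14], who compute sharp bounds on the probability of leaving a polytope. Hanasusanto *et al.* [5] and Li *et al.* [7] treat chance constraints with unimodality information and bi-affine $f$. In particular, [7] shows that the individual constraint remains convex. It is natural to hope that the two extensions, to non-linear functions and to unimodal laws, can be combined. We show that they cannot, and we compute the exact loss.

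Call the left-hand side of (1) the *reliability* of $\mathbf x$. We ask what reliability a polynomial-time algorithm can guarantee if it must match the optimal cost at level $p$. For unimodal laws with known mode and second moments, under Assumption 1 below and up to small tolerances, the answer is as follows.

| Dependence on $\boldsymbol\delta$ | Fixed number of constraints | Arbitrarily many constraints |
|---|---|---|
| Convex | $p$ | $p^2$ |
| Quasi-convex | $p^2$, already for one constraint | $p^2$ |

Each entry can be approached arbitrarily closely, and no entry $p^2$ can be raised by a constant unless P = NP. Thus a small risk $\varepsilon=1-p$ becomes $2\varepsilon-\varepsilon^2$. Over $(0,\boldsymbol\Sigma)$, all four entries would be $p$ by [15].

Section 3 proves a unimodal counterpart of the Marshall–Olkin inequality and derives the guarantee $p^2$. Section 4 gives the approximation scheme for convex functions. Section 5 contains the lower bounds. Hardness results for moment problems, such as those of Bertsimas and Popescu [2], concern the evaluation of a worst-case probability. Here that probability is easy to approximate, and the difficulty lies in choosing the decision. We are not aware of earlier guarantees or lower bounds of this type for the unimodal non-linear problem.

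We also treat two subsets of $(0,\boldsymbol\Sigma)$. For its symmetric unimodal members and $p>1/2$, the threshold is exactly $p^2+(1-p)^2$. For all its $\alpha$-unimodal members, we place the threshold between $p^2-1/(\alpha+1)$ and $p^2$.

**Notation.** Vectors and matrices are boldface, $[t]_+=\max\{t,0\}$, and $\|\cdot\|$ is the Euclidean norm. Numerical inputs are rational and written in binary.

## 2 Formulation and a Motivating Example

A random vector is *$\alpha$-unimodal* with mode $0$ if it is distributed as $U^{1/\alpha}\mathbf Z$, where $U$ is uniform on $(0,1)$ and independent of $\mathbf Z$ (Olshen and Savage [11]). The case $\alpha=d$ is star-unimodality, which for a density means that it does not increase along rays from the origin. Throughout, $p\in(0,1)$ is a fixed rational, $\alpha$ is either a fixed positive rational or equal to $d$, and $\boldsymbol\Sigma\succ0$.

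Let $\mathfrak G$ be the set of $\alpha$-unimodal laws with $\mathbb E[\boldsymbol\delta\boldsymbol\delta^\top]=\boldsymbol\Sigma$. Let $\mathfrak G_0$ consist of its members with mean zero, and $\mathfrak G_s$ of its centrally symmetric members. Then $\mathfrak G_s\subset\mathfrak G_0\subset(0,\boldsymbol\Sigma)$. The ambiguity set is $\mathfrak G$ unless stated otherwise.

For $m$ individual constraints, define

$$R_\tau(\mathbf x)=\min_{i\le m}\ \inf_{\mathbb P\in\mathfrak G}\mathbb P[f_i(\mathbf x,\boldsymbol\delta)\ge-\tau],\qquad S_p=\{\mathbf x\in\mathbb X: R_0(\mathbf x)\ge p\}.$$

The problem is

$$\text{Minimize: }\mathbf c^\top\mathbf x\qquad\text{Subject to: }\mathbf x\in S_p.\tag{2}$$

**Assumption 1** *The set $\mathbb X$ is a non-empty polytope given by inequalities, and a number $L$ is part of the input. For each $f=f_i$:*

1. *$f(\cdot,\mathbf y)$ is concave on $\mathbb X$ and has a super-gradient of norm at most $L$ at every point. For $\mathbf x\in\mathbb X$, $f(\mathbf x,\cdot)$ is quasi-convex and $L$-Lipschitz on $\mathbb R^d$.*
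2. *At rational $(\mathbf x,\mathbf y)$, one can compute in polynomial time the value of $f$, such a super-gradient, and a vector $\mathbf g$ with $\mathbf g^\top(\mathbf y'-\mathbf y)<0$ whenever $f(\mathbf x,\mathbf y')<f(\mathbf x,\mathbf y)$.*

The ellipsoid method then minimizes $f(\mathbf x,\cdot)$ over an ellipsoid to any accuracy. So the tractability theorem of [15] applies to all our instances if $\mathfrak G$ is replaced by $(0,\boldsymbol\Sigma)$.

We say that an algorithm *attains reliability $p'$* if, given an instance and a tolerance $\tau>0$, it either correctly reports $S_p=\emptyset$ or returns $\mathbf x\in\mathbb X$ with

$$R_\tau(\mathbf x)\ge p',\qquad \mathbf c^\top\mathbf x\le\inf_{\mathbf x'\in S_p}\mathbf c^\top\mathbf x'+\tau.$$

The infimum of the empty set is $+\infty$.

### Example: Two Adjacent Failure Bands

Take $d=\alpha=1$, $\rho>1$, $x\in[-1,1]$ and

$$f(x,y)=x(y-1)+M\operatorname{dist}(y,[1/\rho,\rho])-\omega,\tag{3}$$

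with $M$ large and $\omega>0$ small. The decision $x=1$ fails roughly on $[1/\rho,1]$, and $x=-1$ fails roughly on $[1,\rho]$. A unimodal law gives either band mass at most $1-1/\rho$. The midpoint $x=0$ fails on both bands, whose union can have mass close to $1-1/\rho^2$ if $\boldsymbol\Sigma$ is large. Averaging two decisions has squared the reliability. We show next that nothing worse can happen.

## 3 The Quasi-Convex Case

### 3.1 Reduction to Pairs of Scenarios

Put

$$N(\mathbf z)=\frac{\alpha}{\alpha+2}\mathbf z^\top\boldsymbol\Sigma^{-1}\mathbf z,\qquad h=\frac1{\max\{1,N\}},\qquad h_0=\frac1{1+N}.$$

**Lemma 1** *Let $T\subseteq\mathbb R^d$ be non-empty, open and convex. Let*

$$V=\sup\{(1-s^\alpha)h(\mathbf z):\ 0\le s\le1,\ \mathbf z\in T,\ s\mathbf z\in T\},$$

*and define $V_0$ in the same way with $h_0$. Then*

$$\sup_{\mathfrak G}\mathbb P[T]=V,\qquad V_0\le\sup_{\mathfrak G_0}\mathbb P[T]\le\Big(1+\frac1{\alpha+1}\Big)V_0.$$

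*The supremum over $\mathfrak G_s$ is $V/2$ if $0\notin T$, and $1$ otherwise.*

*Proof* Change coordinates so that $N(\mathbf z)=\|\mathbf z\|^2$. The moment condition becomes $\mathbb E[\mathbf Z\mathbf Z^\top]=\mathbf I$.

Fix $\lambda<h(\mathbf z)$. Let $\mathbf Z=\mathbf z$ with probability $\lambda$, and otherwise let $\mathbf Z$ be centered Gaussian with covariance $(\mathbf I-\lambda\mathbf z\mathbf z^\top)/(1-\lambda)$. If $\mathbf z,s\mathbf z\in T$, then $\mathbb P[T]\ge\lambda(1-s^\alpha)$. For $\mathfrak G_0$, take $\lambda<h_0(\mathbf z)$ and use the Gaussian with mean $-\lambda\mathbf z/(1-\lambda)$ and covariance $(\mathbf I-\frac{\lambda}{1-\lambda}\mathbf z\mathbf z^\top)/(1-\lambda)$. This proves the lower bounds $V$ and $V_0$. If $0\in T$, the choice $\mathbf z=0$, $s=0$ proves every assertion. Assume from now on that $0\notin T$.

For $\mathbf z\in T$ let $\psi(\mathbf z)=\sup\{1-t^{-\alpha}:t\ge1,\ \mathbf z\in tT\}$. The set $\{(\mathbf z,t):t\ge1,\ \mathbf z\in tT\}$ is convex and $1-t^{-\alpha}$ is concave, so $\psi$ is concave. We have $V>0$ and $\psi\le V/h$, and $1/h$ is finite and convex. Separation gives an affine function $\ell(\mathbf z)=a+\mathbf g^\top\mathbf z$ with

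$$\psi\le V\ell\ \text{ on }T,\qquad \ell\le1/h\ \text{ on }\mathbb R^d.$$

In particular $a\le1$. A ray meets $T$ in an interval, so for every $\mathbf z$,

$$\mathbb P[U^{1/\alpha}\mathbf z\in T]=\sup_{0<b\le1,\ b\mathbf z\in T}b^\alpha\psi(b\mathbf z)\le V\sup_{0\le b\le1}b^\alpha[a+b\,\mathbf g^\top\mathbf z]_+,\tag{4}$$

where an empty supremum is zero.

Write $\mathbf g=\|\mathbf g\|\mathbf u$ with $\|\mathbf u\|=1$. By (4), $\mathbb P[T]\le V\,\mathbb E[a+|\mathbf g^\top\mathbf Z|]_+$. Suppose the bracket is positive with probability $\lambda>0$, and let $r$ be the conditional mean of $|\mathbf u^\top\mathbf Z|$ on that event. Then $\lambda r^2\le1$, and the expectation equals $\lambda\ell(r\mathbf u)\le\lambda\max\{1,r^2\}\le1$. This settles $\mathfrak G$.

For $\mathfrak G_0$, repeat the separation with $V_0$ and $h_0$, and use in (4) the bound

$$b^\alpha[a+bt]_+\le[a+t]_++b^\alpha(1-b)\le[a+t]_++\frac1{\alpha+1}.$$

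Suppose $\ell(\mathbf Z)>0$ with probability $\lambda>0$, and let $\bar{\mathbf z}$ be the conditional mean of $\mathbf Z$ on that event. Since $\mathbb E\mathbf Z=0$, Cauchy–Schwarz gives $\lambda\|\bar{\mathbf z}\|\le\sqrt{\lambda(1-\lambda)}$. Hence $\mathbb E[\ell(\mathbf Z)]_+=\lambda\ell(\bar{\mathbf z})\le\lambda(1+\|\bar{\mathbf z}\|^2)\le1$, as required.

Finally, $T$ lies in a half-space $\{\mathbf v^\top\mathbf y>0\}$. For a symmetric law, replacing $\boldsymbol\delta$ by $-\boldsymbol\delta$ whenever $\mathbf v^\top\boldsymbol\delta<0$ doubles the mass of $T$. For any law, multiplying $\boldsymbol\delta$ by an independent random sign halves it. Both operations preserve membership in $\mathfrak G$, which gives the value $V/2$. $\square$

Consequently, (1) over $\mathfrak G$ is equivalent to

$$\max\{f(\mathbf x,\mathbf z),f(\mathbf x,s\mathbf z)\}\ge0\quad\text{whenever }s\in[0,1]\text{ and }(1-s^\alpha)h(\mathbf z)>1-p.\tag{5}$$

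Each scenario in the robust constraint of [15] has become a choice between two scenarios on a ray.

### 3.2 Tractability at Level $p^2$

The point midway between the two scenarios on a logarithmic scale yields a cutting plane.

**Lemma 2** *Under Assumption 1, let $f=f_i$, $r\in[0,1]$ and $(1-r^{2\alpha})h(\mathbf z)>1-p^2$. Let $\ell'$ and $\ell''$ be affine majorants on $\mathbb X$ of $f(\cdot,\mathbf z)$ and $f(\cdot,r^2\mathbf z)$, and put $\ell_\theta=\theta\ell'+(1-\theta)\ell''$.*

1. *Some $\theta\in[0,1]$ satisfies $\ell_\theta\ge f(\cdot,r\mathbf z)$ on $\mathbb X$.*
2. *If $\theta\in[0,1]$, $\zeta\ge0$ and $\ell_\theta\ge f(\cdot,r\mathbf z)-\zeta$ on $\mathbb X$, then $\ell_\theta\ge-\zeta$ on $S_p$.*

*The same holds over $\mathfrak G_0$ with $h_0$ in place of $h$.*

*Proof* Quasi-convexity gives $\max\{\ell',\ell''\}\ge f(\cdot,r\mathbf z)$. The function $\ell_\theta(\mathbf x)-f(\mathbf x,r\mathbf z)$ is continuous, affine in $\theta$ and convex in $\mathbf x$. The minimax theorem gives the first claim.

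Since $h\le1$, we have $r^\alpha<p$. Therefore

$$(1-r^\alpha)h(r\mathbf z)\ge(1-r^\alpha)h(\mathbf z)>\frac{1-p^2}{1+r^\alpha}>1-p.$$

Let $\mathbf x\in S_p$. If $f(\mathbf x,r\mathbf z)\ge0$, then $\ell_\theta(\mathbf x)\ge-\zeta$. Otherwise, apply (5) to the pairs $(\mathbf z,r\mathbf z)$ and $(r\mathbf z,r^2\mathbf z)$. This shows that $f(\mathbf x,\mathbf z)$ and $f(\mathbf x,r^2\mathbf z)$ are both non-negative, so $\ell_\theta(\mathbf x)\ge0$. Only the lower bound of Lemma 1 was used, so the argument also applies to $\mathfrak G_0$. $\square$

**Theorem 1** *Under Assumption 1, $\operatorname{conv}S_p\subseteq S_{p^2}$.*

*Proof* Let $\bar{\mathbf x}\in\mathbb X\setminus S_{p^2}$. By (5), there are $i,\mathbf z,r$ as in Lemma 2 with $f_i(\bar{\mathbf x},\mathbf z)<0$ and $f_i(\bar{\mathbf x},r^2\mathbf z)<0$. Take for $\ell',\ell''$ the super-gradient linearizations at $\bar{\mathbf x}$. Lemma 2 gives an affine function that is negative at $\bar{\mathbf x}$ and non-negative on $S_p$. $\square$

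**Theorem 2** *Under Assumption 1, for any $\eta>0$ and any number of constraints, reliability $p^2-\eta$ can be attained in time polynomial in the input length and $1/\eta$. Over $\mathfrak G_0$, the same holds for reliability $p^2-1/(\alpha+1)-\eta$.*

*Proof* See Appendix A. $\square$

## 4 The Convex Case

If $f(\mathbf x,\cdot)$ is convex, a single multiplier resolves all the disjunctions in (5). It plays a role similar to the scaling parameters of Zymler *et al.* [16] for joint constraints. Define

$$D_\varepsilon=\{(\mathbf z,t):t\ge1,\ 1-t^{-\alpha}>\varepsilon/h(\mathbf z)\},$$

$$F_\theta(\mathbf x;\mathbf z,t)=\theta f(\mathbf x,\mathbf z)+(1-\theta)\,t f(\mathbf x,\mathbf z/t).$$

The set $D_\varepsilon$ is convex. For $\theta\in[0,1]$, the function $F_\theta$ is concave in $\mathbf x$ and convex in $(\mathbf z,t)$.

**Lemma 3** *Let $f(\mathbf x,\cdot)$ be convex and satisfy (5), and put $\varepsilon=1-p$. Let $\zeta\in(0,1)$ and $\eta'\ge\max\{\alpha\zeta,\zeta^\alpha\}$. Then $F_{\theta'}(\mathbf x;\cdot)\ge0$ on $D_{\varepsilon+\eta'}$ for all $\theta'$ in some subinterval of $[0,1]$ of length $\zeta$.*

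*Proof* By (5), the convex functions $f(\mathbf x,\mathbf z)$ and $tf(\mathbf x,\mathbf z/t)$ are never both negative on $D_\varepsilon$. Separation in $\mathbb R^2$ gives $\theta\in[0,1]$ with $F_\theta\ge0$ on $D_\varepsilon$.

Fix $(\mathbf z,t)\in D_{\varepsilon+\eta'}$. Let $\Lambda$ be the chord over $[1,t]$ of the convex function $G(u)=uf(\mathbf x,\mathbf z/u)$. Then $F_{\theta'}(\mathbf x;\mathbf z,t)=\Lambda(\theta'+(1-\theta')t)$.

For $\sigma\in[0,\zeta]$, let $(t_1,t_2)$ be either $(1,\ t-\sigma(t-1))$ or $(1+\sigma(t-1),\ t)$. In both cases $t_1/t_2\le\min\{1,1/t+\zeta\}$, so $(t_1/t_2)^\alpha\le t^{-\alpha}+\eta'$. Since $h(\mathbf z/t_1)\ge h(\mathbf z)$, the point $(\mathbf z/t_1,t_2/t_1)$ lies in $D_\varepsilon$. Hence

$$0\le\theta G(t_1)+(1-\theta)G(t_2)\le\Lambda(\theta t_1+(1-\theta)t_2).$$

The right-hand side is $F_{\theta'}(\mathbf x;\mathbf z,t)$, with $\theta'=\theta+\sigma(1-\theta)$ in the first case and $\theta'=\theta-\sigma\theta$ in the second. These values fill an interval of length $\zeta$. $\square$

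**Theorem 3** *Suppose Assumption 1 holds, $m$ is fixed, and every $f_i(\mathbf x,\cdot)$ is convex with sub-gradients computable in polynomial time. Then for any $\eta>0$, reliability $p-\eta$ can be attained in time polynomial in the input length and $1/\eta$.*

*Proof* See Appendix B. $\square$

## 5 Lower Bounds: Beyond $p^2$

**Theorem 4** *Fix $\eta>0$. Among instances satisfying Assumption 1 with $\boldsymbol\Sigma=\mathbf I$, it is NP-hard to distinguish the following cases.*

- ***Yes:** some $\mathbf x\in\mathbb X$ satisfies $\mathbb P[f_i(\mathbf x,\boldsymbol\delta)\ge0]\ge p$ for all $i$ and every $\alpha$-unimodal law.*
- ***No:** every $\mathbf x\in\mathbb X$ has $R_1(\mathbf x)\le p^2+\eta$, both over $\mathfrak G$ and over $\mathfrak G_0$.*

*This holds under either of the following restrictions:*

*(a) $d=1$, and each $f_i$ is affine in $\mathbf x$ and convex piecewise linear in $\delta$;*

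*(b) $m=1$, and $f_1$ involves only two coordinates of $\mathbf x$.*

Run with $\tau=1$, an algorithm attaining reliability above $p^2+\eta$ would return a point exactly on the Yes instances. So no such polynomial-time algorithm exists unless P = NP.

**Corollary 1** *Over $\mathfrak G_s$, under Assumption 1, let $p>1/2$ and $\eta>0$ be fixed. Reliability $p^2+(1-p)^2-\eta$ can be attained in polynomial time. Attaining $p^2+(1-p)^2+\eta$ is NP-hard under either restriction of Theorem 4.*

*Proof* By Lemma 1, reliability at least $p'>1/2$ over $\mathfrak G_s$ is equivalent to reliability at least $2p'-1$ over $\mathfrak G$. Apply Theorems 2 and 4 at level $2p-1$, and note that $(1+(2p-1)^2)/2=p^2+(1-p)^2$. $\square$

Both reductions use the following parameters. Fix $p<p_1<p_2<1$ with $p_2^2\le p^2+\eta/2$, and take a rational $\rho>1$ with $p_1\le\rho^{-\alpha}\le p_2$. Both $\rho-1$ and $\alpha(\rho-1)$ are bounded by a constant $C$ that does not depend on $d$, even if $\alpha=d$. Fix a rational constant $\beta\in(0,1)$ with $C\beta\le1/2$ and $\exp(-8C\beta)\ge p/p_1$. Put

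$$\omega=(\rho-1)\beta\le1/2.$$

We take $\boldsymbol\Sigma=\sigma^2\mathbf I$ with $\sigma$ large. Rescaling $\boldsymbol\delta$ afterwards gives $\boldsymbol\Sigma=\mathbf I$.

**Lemma 4** *Let $f$ satisfy Assumption 1 and let $\mathbf x\in\mathbb X$.*

1. *Suppose some linear form $H$ satisfies $1-\omega\le H\le\rho(1+3\omega)$ on $\{f(\mathbf x,\cdot)<0\}$. Then $\mathbb P[f(\mathbf x,\boldsymbol\delta)\ge0]\ge p$ for every $\alpha$-unimodal law.*
2. *Suppose $f(\mathbf x,t\mathbf w)\le-2$ for all $t\in[1/\rho,\rho]$, and $N(\rho\mathbf w)\le\eta/2$. Then $\inf_{\mathfrak G_0}\mathbb P[f(\mathbf x,\boldsymbol\delta)\ge-1]\le p^2+\eta$.*

*Proof* Given $\mathbf Z$, failure confines $U^{1/\alpha}$ to an interval whose endpoints have ratio at most $\rho(1+3\omega)/(1-\omega)\le\rho(1+8\omega)$. The probability of avoiding such an interval is at least $\rho^{-\alpha}(1+8\omega)^{-\alpha}\ge p_1\exp(-8C\beta)\ge p$.

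For the second claim, Lemma 1 bounds the infimum by $1-(1-\rho^{-2\alpha})h_0(\rho\mathbf w)\le p_2^2+N(\rho\mathbf w)$. $\square$

### 5.1 Many Convex Constraints

We use a theorem of Austrin, Guruswami and Håstad [1]. For every fixed $g\ge1$, consider CNF formulas with $2g+1$ literals per clause. It is NP-hard to distinguish those with an assignment making at least $g$ literals true in each clause from those that are unsatisfiable.

*Proof of Theorem 4(a)* Take $2g+1\ge2/\beta$. Give the literals of variable $i$ the values $x_i$ and $-x_i$. Let $\mathbb X$ consist of the vectors with entries in $[-1,1]$ for which the values in each clause sum to at least $-1$. Let $f_i(\mathbf x,y)=(4/\omega)f(x_i,y)$, with $f$ as in (3) and $M=1+\rho^2/\omega$.

In the first case, the assignment is a $\pm1$ vector in $\mathbb X$. If $f_i(\mathbf x,y)<0$, then $(M-1)\operatorname{dist}(y,[1/\rho,\rho])<\omega+\rho-1<\rho$, so the distance is below $\omega/\rho$. Thus $y\in[(1-\omega)/\rho,1+\omega]$ if $x_i=1$, and $y\in[1-\omega,\rho+\omega]$ if $x_i=-1$. Lemma 4(1) applies with $H(y)=\rho y$ or $H(y)=y$, respectively.

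If the formula is unsatisfiable, rounding any $\mathbf x\in\mathbb X$ by signs leaves a clause whose literal values are all non-positive. They sum to at least $-1$, so some $|x_i|\le1/(2g+1)\le\beta/2$. Then $f_i(\mathbf x,\cdot)\le-2$ on $[1/\rho,\rho]$, and Lemma 4(2) applies once $\sigma^2\ge2\rho^2/\eta$. $\square$

All coefficients here are bounded by constants, so part (a) is strong NP-hardness. The points $x=-1,0,1$ also show that $p^2$ is optimal in Theorem 1.

### 5.2 One Quasi-Convex Constraint

By Theorem 3, part (b) must use functions that are quasi-convex but not convex. We construct a monotone family of convex failure sets that behaves like the example of Section 2 at exponentially many positions. We then make it NP-hard to find a position that can be reached.

Identify $\{0,1\}^n$ with the integers $0,\dots,2^n-1$. Identify a binary string $I$ of length at most $n$ with the dyadic interval of its extensions.

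**Lemma 5** *Given $n$ and a rational $\gamma\in(0,1)$, there are $d=\operatorname{poly}(n,1/\gamma)$, a polyhedral cone $K\subseteq\mathbb R^d_+$, and linear forms $e_I$ with $0/1$ coefficients such that, with $e=e_\emptyset$:*

1. *on $K$, we have $\|\mathbf y\|_1=(n+1)e(\mathbf y)$, and $|e_{I0}+e_{I1}-e_I|\le\gamma e$ whenever $|I|<n$;*
2. *for each $k\in\{0,1\}^n$, some $\mathbf w^k\in K$ has $e_I(\mathbf w^k)=1$ for every prefix $I$ of $k$;*
3. *each $e_I$ can be computed, and the separation problem for $K$ can be solved, in time polynomial in $n$, $1/\gamma$ and the length of the query.*

*Proof* See Appendix C.1. $\square$

The vectors $\mathbf w^k$ come from the Reed–Solomon construction of Kautz and Singleton [6], as used in deterministic sketching [10]. Estimating ranges through dyadic intervals is also a sketching technique [3]. The separation algorithm uses list decoding.

Set $\gamma=\beta/(2n+1)$. This fixes $d$, after which $\alpha,\rho,\omega$ are chosen as above. Give the interval $I$ the weight $e_I+\gamma e$. For $A\subseteq\{0,1\}^n$ and $\mathbf y\in K$, let $\mu_A(\mathbf y)$ be the least total weight of a cover of $A$ by dyadic intervals. The function $\mu_A$ is non-negative, concave and positively homogeneous. It is non-decreasing in $A$, and $\mu_\emptyset=0$.

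Let $K'=\{\mathbf y\in K:e(\mathbf y)\le\rho\}$. For a final segment $A$ and an initial segment $B$ of $\{0,\dots,2^n-1\}$, define the polytope

$$Q(A,B)=\{\mathbf y\in K':\ e+(\rho-1)\mu_A\ge1,\ \ \rho e-(\rho-1)\mu_B\le\rho(1+\omega)\}.\tag{6}$$

It grows with $A$ and $B$. The first inequality is automatic when $e\ge1$, and the second when $e\le1+\omega$. In particular, $Q(A,B)$ contains every $\mathbf w^k$.

**Lemma 6** *The polytopes (6) have polynomial-time separation, and the following hold.*

1. *If $k\in A\cap B$, then $t\mathbf w^k\in Q(A,B)$ for all $t\in[1/\rho,\rho]$.*
2. *If $A\cap B=\emptyset$, then $1\le H\le\rho(1+2\omega)$ on $Q(A,B)$ for some linear form $H$ with coefficients in $[0,2\rho(n+1)]$.*

*Proof* By Lemma 5(1), an interval weighs no more than its two halves together. So an interval contained in $A$ never needs to be split. At each depth, at most one interval meets both the segment $A$ and its complement. An optimal cover is therefore found by a recursion along one path, comparing each interval's weight with the optimal costs for its halves. The same holds for $B$. An optimal cover supplies a violated linear inequality whenever an inequality in (6) fails.

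If $k\in A\cap B$, every cover of $A$ or $B$ includes a prefix of $k$. Thus $\mu_A(\mathbf w^k)\ge1$ and $\mu_B(\mathbf w^k)\ge1$, and the first claim follows by homogeneity.

For the second claim, start with the whole range and repeatedly split the interval that meets both $A$ and its complement. At most $n$ splits produce a partition into at most $n+1$ intervals. Its total weight is at most $(1+(2n+1)\gamma)e=(1+\beta)e$. Let $\Lambda$ be the total weight of the parts inside $A$. Then $\mu_A\le\Lambda$ and $\mu_B\le(1+\beta)e-\Lambda$. On $Q(A,B)$, the form $H=e+(\rho-1)\Lambda$ satisfies

$$1\le H\le\rho e-(\rho-1)\mu_B+\omega e\le\rho(1+2\omega).$$

The coefficients of $\Lambda$ lie in $[0,2(n+1)]$, which gives the stated bound for $H$. $\square$

We next encode satisfiability in whether two segments can be made disjoint. Put

$$A(u)=\{k:-k\le u\},\qquad B(u)=\{k:k^2\le u\}.$$

The device of a polytope that touches a parabola only at integral points follows Matsui [9].

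**Lemma 7** *From a formula with three literals per clause, one can construct in polynomial time a non-empty polytope $\mathbb X$ and an integer $n$, linear in the number of variables, such that:*

1. *if the formula is satisfiable, some $\mathbf x\in\mathbb X$ has $(x_1,x_2)=(-k_0,k_0^2)$ for an integer $k_0\ge0$;*
2. *otherwise, $A(x_1-2)\cap B(x_2-2)\ne\emptyset$ for every $\mathbf x\in\mathbb X$.*

*Proof* Let the formula have $\nu$ variables. Take $\boldsymbol\xi\in[0,1]^\nu$, give the literals the values $\xi_i$ and $1-\xi_i$, and require each clause to sum to at least $1$. Put $b_i=3^{i-1}$, $s_i=\sum_{j\le i}b_j\xi_j$ and $s=s_\nu$. Add variables $z_i$ and $v$ with

$$0\le z_i\le b_i,\qquad z_i\ge s_{i-1}-\tfrac12(b_i-1)(1-\xi_i),\qquad v=\sum_i(2b_iz_i+b_i^2\xi_i).$$

Finally set $x_1=-\Delta s$ and $x_2=\Delta^2v$, where $\Delta=100\cdot3^\nu$. These constraints define $\mathbb X$, which has a point with all $\xi_i=1/2$. Let $n$ be least with $2^n>\Delta3^\nu$.

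We have $s^2=\sum_i(2b_i\xi_is_{i-1}+b_i^2\xi_i^2)$. Applying $z_i\ge\xi_iz_i$ and then the lower bound on $z_i$ gives

$$v-s^2\ge\sum_ib_i\xi_i(1-\xi_i).$$

For a satisfying assignment, $z_i=\xi_is_{i-1}$ is feasible because $s_{i-1}\le(b_i-1)/2$. It gives $v=s^2$, proving the first claim.

If the formula is unsatisfiable, every feasible $\boldsymbol\xi$ has a coordinate in $[1/3,2/3]$, since rounding would otherwise satisfy all clauses. Hence $v\ge s^2+2/9$. The integer $k=\lceil\Delta s\rceil+2<2^n$ satisfies $-k\le x_1-2$. Since $s\le3^\nu/2$, it also satisfies

$$k^2\le\Delta^2s^2+0.03\Delta^2+9\le x_2-2.\qquad\square$$

It remains to realize these sets, up to a small enlargement, as sublevel sets of one function satisfying Assumption 1.

*Proof of Theorem 4(b)* Take $\mathbb X$ and $n$ from Lemma 7. Write

$$Q_u(\mathbf x)=Q(A(x_1+u),B(x_2+u)).$$

*The function.* Define $\varphi:K'\to[-\infty,+\infty]$ as follows.

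- If $e(\mathbf y)<1$, then $\varphi(\mathbf y)$ is the least $u$ for which the first inequality in (6) holds with $A=A(u)$.
- If $e(\mathbf y)>1+\omega$, it is the least $u$ for which the second holds with $B=B(u)$.
- If $1\le e(\mathbf y)\le1+\omega$, it is $-\infty$.

In the first two cases, the value is $+\infty$ if there is no such $u$. Let

$$\lambda(\mathbf y)=\frac{|e(\mathbf y)-1|-|e(\mathbf y)-1-\omega|+\omega}{2\omega},\qquad\pi(\mathbf x,\mathbf y)=(1-\lambda(\mathbf y))x_1+\lambda(\mathbf y)x_2.$$

Here $\lambda\in[0,1]$, with $\pi=x_1$ when $e\le1$ and $\pi=x_2$ when $e\ge1+\omega$. Checking the three cases gives, for $\mathbf y\in K'$,

$$\varphi(\mathbf y)-\pi(\mathbf x,\mathbf y)\le u\iff\mathbf y\in Q_u(\mathbf x).\tag{7}$$

Let $\Gamma$ bound $|x_1|$ and $|x_2|$ on $\mathbb X$, and put

$$\chi(\mathbf y)=\frac\Gamma\omega\big(|e(\mathbf y)-1|+|e(\mathbf y)-1-\omega|\big)-C_0.$$

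For $\mathbf x\in\mathbb X$, the function $\chi-\pi(\mathbf x,\cdot)$ is convex, because both absolute values have non-negative coefficients in it. Choose $C_0,C_1$ of polynomial length so that $-C_1\le\chi-\pi\le-2$ on $\mathbb X\times K'$. With $M=2\rho(n+1)C_1/\omega$, define

$$f(\mathbf x,\mathbf y)=\min_{\mathbf y'\in K'}\Big\{\max\{\varphi(\mathbf y'),\ M\|\mathbf y-\mathbf y'\|_1+\chi(\mathbf y')\}-\pi(\mathbf x,\mathbf y')\Big\}.\tag{8}$$

The minimum is finite. It is attained because $K'$ is compact and the objective is lower semicontinuous by (7).

*Assumption 1.* Formula (8) is a minimum of affine functions of $\mathbf x$ with gradients of norm at most $1$, so $f$ is concave in $\mathbf x$. It is also $M$-Lipschitz in $\mathbf y$ for $\|\cdot\|_1$. By (7),

$$f(\mathbf x,\mathbf y)\le u\iff G_u(\mathbf x,\mathbf y)\le u,\tag{9}$$

where

$$G_u(\mathbf x,\mathbf y)=\min_{\mathbf y'\in Q_u(\mathbf x)}\{M\|\mathbf y-\mathbf y'\|_1+\chi(\mathbf y')-\pi(\mathbf x,\mathbf y')\}.$$

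The function $G_u(\mathbf x,\cdot)$ is a partial minimum of a jointly convex function, so it is convex. Thus every sublevel set of $f(\mathbf x,\cdot)$ is convex. Appendix C.2 gives the polynomial-time routines.

*Satisfiable formulas.* Take $\mathbf x$ from Lemma 7(1). For all $u<0$,

$$Q_u(\mathbf x)\subseteq Q(\{k>k_0\},\{k<k_0\}).$$

Let $H$ be the form that Lemma 6(2) gives for the latter polytope. If $f(\mathbf x,\mathbf y)<0$, then (9) gives a point $\mathbf y'$ of that polytope with $M\|\mathbf y-\mathbf y'\|_1\le C_1$. Hence $|H(\mathbf y)-H(\mathbf y')|\le\omega$, and Lemma 4(1) shows that the instance is a Yes instance.

*Unsatisfiable formulas.* Let $\mathbf x\in\mathbb X$. By Lemmas 7(2) and 6(1), some $k$ has $t\mathbf w^k\in Q_{-2}(\mathbf x)$ for all $t\in[1/\rho,\rho]$. Taking $\mathbf y'=\mathbf y$ in $G_{-2}$ gives $f(\mathbf x,t\mathbf w^k)\le-2$. With $\sigma^2\ge2\rho^2(n+1)^2/\eta$, Lemma 4(2) shows that the instance is a No instance. $\square$

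In part (b), the dimension $d$ grows polynomially and some numbers have exponential magnitude. We do not claim strong NP-hardness for this part.

## 6 Conclusion

The exact tractability of concave–quasiconvex chance constraints does not extend to unimodal laws unless P = NP. With known mode and second moments, level $p^2$ is both the best level guaranteed on the convex hull of $S_p$ and the limit of polynomial-time computation under Assumption 1. One quasi-convex constraint already forces this loss, while a fixed number of convex constraints does not. When the mean is also known to equal the mode, our bounds differ by $1/(\alpha+1)$. This gap vanishes for star-unimodal laws as the dimension grows, and we leave it open for fixed $\alpha$.

## Appendices

### A Proof of Theorem 2

**The outer loop.** Let $S\subseteq\mathbb X$. Suppose a polynomial-time routine, given $\bar{\mathbf x}\in\mathbb X$, either accepts it or returns an $L'$-Lipschitz affine function $\ell$ with

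$$\ell(\bar{\mathbf x})<-\tau/2,\qquad\ell\ge-\tau/4\ \text{ on }S.\tag{10}$$

Run the ellipsoid method [4] in the affine hull of $\mathbb X$. Cut with a violated inequality outside $\mathbb X$, with $\ell$ at rejected points, and with the objective at accepted points. Stop if a cut has zero normal.

If $S\neq\emptyset$, choose $\mathbf x^\circ\in S$ with cost within $\tau/2$ of the infimum. Put $W=(1-\kappa)\mathbf x^\circ+\kappa\mathbb X$, where $\kappa\in(0,1)$ has polynomial length and $\kappa\operatorname{diam}(\mathbb X)\max\{L',\|\mathbf c\|\}\le\tau/4$. By (10), only objective cuts can remove points of $W$. After polynomially many steps the ellipsoid has smaller volume than $W$, so such a cut has occurred. The best accepted point therefore costs at most $\inf_S\mathbf c^\top\mathbf x+\tau$. If no point is accepted, $S$ is empty.

**The routine for $S=S_p$.** Choose $O(1/\eta)$ rationals $r_j\in(0,1]$ such that every subinterval of $[0,1]$ of length $\eta/2$ contains some $r_j^{2\alpha}$. Superlevel sets of $h$ at positive levels are ellipsoids or empty. We can therefore compute rational ellipsoids $E_j$, possibly empty, with

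$$\{(1-r_j^{2\alpha})h\ge1-p^2+\eta/2\}\subseteq E_j\subseteq\{(1-r_j^{2\alpha})h>1-p^2\}.$$

For each $i,j$, use the ellipsoid method to minimize the Lipschitz quasi-convex function $\max\{f_i(\bar{\mathbf x},\mathbf z),f_i(\bar{\mathbf x},r_j^2\mathbf z)\}$ over $E_j$ to within $\tau/2$.

Accept if all values found are at least $-\tau/2$, so that all true minima are at least $-\tau$. Suppose that $T=\{f_i(\bar{\mathbf x},\cdot)<-\tau\}$ contained $\mathbf z$ and $s\mathbf z$ with $(1-s^\alpha)h(\mathbf z)>1-p^2+\eta$. Choosing $r_j^{2\alpha}\in[s^\alpha,s^\alpha+\eta/2]$ would give $\mathbf z\in E_j$ and $r_j^2\mathbf z\in T$, a contradiction. Lemma 1 now gives $R_\tau(\bar{\mathbf x})\ge p^2-\eta$.

Otherwise we have $i,j,\mathbf z$ for which both function values are below $-\tau/2$. Form $\ell_\theta$ from their linearizations at $\bar{\mathbf x}$. The function

$$\theta\mapsto\min_{\mathbf x\in\mathbb X}\{\ell_\theta(\mathbf x)-f_i(\mathbf x,r_j\mathbf z)\}$$

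is concave, and convex minimization evaluates it to any accuracy. Its maximum over $[0,1]$ is non-negative by Lemma 2(1). We can thus find in polynomial time a $\theta$ at which it is at least $-\tau/4$. By Lemma 2(2), $\ell_\theta$ satisfies (10).

For $\mathfrak G_0$, replace $h$ by $h_0$. Acceptance gives $V_0\le1-p^2+\eta$, and Lemma 1 adds at most $1/(\alpha+1)$ to the failure probability. $\square$

### B Proof of Theorem 3

Put $\varepsilon=1-p$. Choose $\zeta\in(0,1)$ with $\max\{\alpha\zeta,\zeta^\alpha\}\le\eta/4$ and $1/\zeta$ an integer polynomial in $d$ and $1/\eta$. Let $F^i_\theta$ be formed from $f_i$. For each $\boldsymbol\theta\in\{0,\zeta,\dots,1\}^m$, set

$$S(\boldsymbol\theta)=\{\mathbf x\in\mathbb X:F^i_{\theta_i}(\mathbf x;\cdot)\ge0\text{ on }D_{\varepsilon+\eta/4}\text{ for all }i\}.$$

These polynomially many sets cover $S_p$ by Lemma 3. Run the outer loop of Appendix A on each, and return the cheapest accepted point. The routine is as follows.

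Take $\bar t\ge1$ with $\bar t^{-\alpha}\le\eta/4$. For each $i$, apply weak convex minimization [4] to $F^i_{\theta_i}(\bar{\mathbf x};\cdot)$ on the closure of $D_{\varepsilon+\eta/2}\cap\{t\le\bar t+1\}$. The margins absorb the rounding errors. We either learn that $D'=D_{\varepsilon+3\eta/4}\cap\{t\le\bar t\}$ is empty, or obtain a point of $D_{\varepsilon+\eta/4}$ whose value is at most $\tau/2$ above the infimum over $D'$.

If some value found is below $-\tau/2$, linearization in $\mathbf x$ gives (10). Otherwise accept. In that case $F^i_{\theta_i}\ge-\tau$ on $D'$, so $f_i(\bar{\mathbf x},\mathbf z)$ and $f_i(\bar{\mathbf x},\mathbf z/t)$ are never both below $-\tau$ there. Restricting to $t\le\bar t$ changes the supremum in Lemma 1 by at most $\eta/4$. Hence $R_\tau(\bar{\mathbf x})\ge p-\eta$. $\square$

### C Proofs of Results in Section 5

#### C.1 Proof of Lemma 5

We use the following consequence of Sudan's algorithm [13]. Given at most $J$ distinct pairs in $\mathbb F_q^2$ and $1\le n\le J$, one can list all polynomials of degree at most $n$ whose graphs contain at least $3\sqrt{nJ}$ of the pairs. This takes deterministic time polynomial in $J$ and $q$.

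Let $q$ be the least prime with $q\ge576n/\gamma^3$. Use coordinates $y_{l,j,r}$ for $0\le l\le n$ and $j,r\in\mathbb F_q$. For a string $I$, put

$$P_I(X)=\sum_{i\le|I|}I_iX^{i-1},\qquad e_I(\mathbf y)=\sum_{j\in\mathbb F_q}y_{|I|,j,P_I(j)}.$$

Define $K$ by

$$\mathbf y\ge0,\qquad\sum_ry_{l,j,r}=e(\mathbf y)/q\ \ \text{for all }l,j,\qquad|e_{I0}+e_{I1}-e_I|\le\gamma e\ \ \text{for }|I|<n.$$

The first assertion follows at once.

Let $w^k_{l,j,r}=1/q$ if $r=P_I(j)$ for the length-$l$ prefix $I$ of $k$, and let it be zero otherwise. Then $e_I(\mathbf w^k)=1$ for prefixes of $k$. For all other strings, $e_I(\mathbf w^k)\le n/q$, since distinct polynomials of degree below $n$ agree at fewer than $n$ points. Hence $|e_{I0}+e_{I1}-e_I|\le2n/q\le\gamma$ at $\mathbf w^k$, and $\mathbf w^k\in K$.

For separation, check the first two groups of constraints directly. If they hold and $e(\mathbf y)=0$, then $\mathbf y=0\in K$. Otherwise normalize to $e(\mathbf y)=1$. Any violated inequality of the third group involves a string $I$ with $e_I(\mathbf y)>\gamma/2$, so it suffices to list these strings.

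At depth $l$, mark the pairs $(j,r)$ with $y_{l,j,r}\ge\gamma/(4q)$. There are at most $J=4q/\gamma$ of them. Unmarked pairs contribute less than $\gamma/4$ to $e_I$, and each marked pair contributes at most $1/q$. So if $e_I>\gamma/2$, the graph of $P_I$ contains more than $\gamma q/4\ge3\sqrt{nJ}$ marked pairs. Sudan's algorithm lists all such strings. $\square$

#### C.2 First-Order Routines for (8)

For rational $u,\mathbf x,\mathbf y$, the value $G_u(\mathbf x,\mathbf y)$ is given by a linear program whose inequalities have polynomial length and can be separated by Lemma 6. Its exact value and optimal primal and dual solutions are computable in polynomial time [4, Chapter 6]. The dual solution gives a sub-gradient of $G_u(\mathbf x,\cdot)$ at $\mathbf y$.

The set $Q_u(\mathbf x)$ changes only at the breakpoints $u=-k-x_1$ and $u=k^2-x_2$. Use (9) to run a binary search on each of these two lists. This finds consecutive breakpoints, possibly infinite, with $u_1<f(\mathbf x,\mathbf y)\le u_2$. For $u\in(u_1,u_2)$, the function $G_u(\mathbf x,\cdot)$ is one fixed convex function $\bar G$. By (9),

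$$f(\mathbf x,\mathbf y)=\min\{\bar G(\mathbf y),u_2\}.$$

A minimizer $\mathbf y'$ for $G_u$ at $u=f(\mathbf x,\mathbf y)$ attains (8). So $-(1-\lambda(\mathbf y'),\lambda(\mathbf y'))$ is a super-gradient in $(x_1,x_2)$.

Finally, suppose $f(\mathbf x,\mathbf y'')<f(\mathbf x,\mathbf y)$. Choose $u$ strictly between $\max\{u_1,f(\mathbf x,\mathbf y'')\}$ and $f(\mathbf x,\mathbf y)$. Then (9) gives $\bar G(\mathbf y'')\le u<\bar G(\mathbf y)$. Any sub-gradient of $\bar G$ at $\mathbf y$ therefore serves as the vector $\mathbf g$ in Assumption 1. $\square$
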